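\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributionally Robust Optimization over Time\\ without the I.I.D.\ Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven Distributionally Robust Optimization (DRO) bounds the expected cost of a decision by its worst case over an ambiguity set, which is calibrated for independent and identically distributed (i.i.d.) data. We ask whether the costs incurred over time can meet this bound when the data stream is arbitrary. We consider $n$ scenarios and balls around the empirical distribution in any norm. Decisions may be randomized, and costs are averaged over this randomization; convex problems need none. Suppose that the balls are i.i.d.\ confidence sets with failure probabilities of order $t^{-2}$. We prove that, after multiplying their radii by $O(\log n)$, some online policy has average cost at most the current DRO value plus $O(1/T)$, on every sequence and at every time $T$. Conversely, radii that allow such a guarantee for all decision problems give confidence sets after doubling. The main step is a transfer theorem: in every norm, the expected deviation of the empirical distribution of a dependent stream from its average conditional distribution is at most $O(\log n)$ times the worst i.i.d.\ deviation. We construct an example with ratio $\Omega(\log n/\sqrt{\log\log n})$. The largest ratio of sequential to classical Rademacher complexity on $n$ points is therefore $\log n$, up to a factor $O(\sqrt{\log\log n})$. Our policy is not computationally efficient.
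\end{abstract}

\section{Introduction}

Planning problems often have to be solved repeatedly while the distribution of their parameters is still being learned. \emph{Distributionally Robust Optimization (DRO)} treats this situation by optimizing against all distributions in an ambiguity set. If the set contains the true distribution, the optimal value is an upper bound on the expected cost. Aigner et al.\ (2023) introduced \emph{DRO over time}, in which one scenario is observed per round and the ambiguity set shrinks as observations accumulate.

The meaning of the DRO value rests on the assumption that the observations are i.i.d. Travel times, demands and delays seldom are. When the assumption fails, there is no true distribution for the set to cover. Even when it holds, the guarantee concerns an expectation, whereas a planner pays the costs of the scenarios that occur.

In this article, we show that the DRO value has a meaning that requires no stochastic model. For ambiguity sets defined by a norm, a radius that is valid for i.i.d.\ data becomes, after a logarithmic enlargement, a guarantee on the incurred cost along \emph{every} sequence of scenarios. It does not matter how the radius was calibrated. We also prove a converse, and we show that the enlargement cannot be avoided in general.

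\subsubsection*{Problem Statement.}

Let $\mS$ be a set of $n\ge2$ scenarios, let $\mP_0$ be the simplex of distributions on $\mS$, and let $e_s$ be the point mass at $s$. A \emph{decision problem} consists of a compact, possibly mixed-integer, set $\mX$ and a cost $f(x,s)$ that is continuous in $x$. We identify a randomized decision with its vector of expected costs, which is an element of
\[
\mV:=\operatorname{conv}\{f(x,\cdot):x\in\mX\}\subset\R^{\mS}.
\]
In round $t$, a \emph{policy} chooses $v_t\in\mV$ as a function of $s_1,\dots,s_{t-1}$. It then observes $s_t$ and pays $v_t(s_t)$. If $\mX$ is convex and $f$ is convex in $x$, the mean of a randomized decision is at least as good in every scenario, so no randomization is needed. In general it is needed: for $\mX=\mS=\{1,2\}$ and $f(x,s)=\mathbf 1\{x=s\}$, every deterministic policy pays $1$ in all rounds of some sequence.

Let $\hat p_t$ be the empirical distribution of $s_1,\dots,s_t$. For a norm $\|\cdot\|$ and radii $\epsilon_t$, the ambiguity set and the DRO value are
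\[
\mP_t:=\{p\in\mP_0:\|p-\hat p_t\|\le\epsilon_t\},\qquad
\widehat J_t:=\min_{v\in\mV}\max_{p\in\mP_t}\ip pv .
\]
We study the \emph{excess} of the incurred cost over the DRO value,
\[
\Exc_T:=\sum_{t=1}^T v_t(s_t)-T\widehat J_T .
\]
Restricting the minimum in $\widehat J_t$ to deterministic decisions can only increase it. Our upper bounds therefore also hold against that value, which is the one used by Aigner et al.\ (2023).

We aim for an excess that stays bounded for all $T$ and all sequences. An ordinary no-regret bound does not give this. It adds a term of order $\sqrt T$ to the cost of the best fixed decision, whereas the DRO value adds nothing to a decision whose cost is the same in all scenarios.

\subsubsection*{Related Work.}

Statistical guarantees for data-driven DRO are usually derived for i.i.d.\ samples (Mohajerin Esfahani and Kuhn, 2018; Van Parys et al., 2021). Online versions were developed by Aigner et al.\ (2023) for finitely many scenarios, and by Wang and Stellato (2025) and Chen et al.\ (2026) for Wasserstein balls. These works compare worst-case expected costs with a DRO benchmark. Keehan et al.\ (2025) allow the distribution to drift in a controlled way. In contrast, we bound incurred costs and place no condition on the stream.

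Which benchmarks an online player can meet is a question that goes back to Cover (1965). Minimax duality reduces it to inequalities for martingales (Abernethy et al., 2009; Foster et al., 2015; Rakhlin and Sridharan, 2017), and our Lemma~\ref{lem:game} is an instance of this method. For Euclidean norms, the resulting guarantee is close to the comparator-adaptive bounds of McMahan and Orabona (2014). The difficulty lies in general norms, where independent sums and martingales can behave differently (see Pisier, 1975). We must obtain the martingale inequality from i.i.d.\ coverage alone.

In learning theory, this amounts to comparing sequential and classical Rademacher complexity (Rakhlin et al., 2015). For binary classes on $n$ points, Sauer's lemma bounds their ratio by $O(\sqrt{\log n})$, and thresholds attain this bound (see Ben-David et al., 2009). For real-valued classes, the known approach combines chaining with covering numbers in the maximum norm (Alon et al., 1997; Rudelson and Vershynin, 2006; see also Block et al., 2022). It pays at least $\sqrt{\log n}$ on each of up to $\log n$ scales, and so does not give less than $(\log n)^{3/2}$. We know of no earlier bound of order $\log n$, and of no earlier example with a ratio above order $\sqrt{\log n}$. Logarithmic adaptivity gaps in the different setting of stochastic probing were obtained by Li et al.\ (2025).

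Our proof uses mutual information to control selection bias (Russo and Zou, 2016) and chains this bound over scales (Asadi et al., 2018). It also adapts the recursive subsampling of Hanneke (2016) to the squared loss. The new ingredient is a chain of resampled descriptions in which the cost of naming scenarios telescopes over the scales.

\subsubsection*{Contribution.}

All results on DRO concern finitely many scenarios, norm balls, and the randomized decisions described above.

\noindent\emph{Confidence Implies Performance.} If the radii have i.i.d.\ coverage at the confidence levels of Aigner et al.\ (2023), then multiplying them by $O(\log n)$ makes a bounded excess attainable on every sequence, at all times simultaneously (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

\noindent\emph{Performance Implies Confidence.} If a radius admits a small excess for all decision problems, then twice that radius has i.i.d.\ coverage (Theorem~\ref{thm:converse}).

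\noindent\emph{Transfer Theorem.} In every norm, dependent data deviate by at most $O(\log n)$ times the worst i.i.d.\ deviation, plus a sub-Gaussian term that is free of $n$ (Theorem~\ref{thm:transfer}).

\noindent\emph{Near-Optimality.} Some balls that are calibrated at a fixed confidence level must be enlarged by $\Omega(\log n/\sqrt{\log\log n})$ (Theorem~\ref{thm:lower}). The same upper and lower bounds hold for the ratio of sequential to classical Rademacher complexity (Corollary~\ref{cor:rad}).

\subsubsection*{Outline}

Section~\ref{sec:dd} describes the ambiguity sets and proves the converse. Section~\ref{sec:online} contains the policy, its guarantee and the transfer theorem. Section~\ref{sec:hard} gives the lower bound. Three auxiliary lemmas are proved in the appendix.

\section{Data-Driven DRO}\label{sec:dd}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\xi_1,\xi_2,\dots$ are independent fair signs. Entropy $H$ and mutual information $I$ are measured in nats. We use symmetrization, the contraction principle and standard concentration inequalities as in Boucheron et al.\ (2013), and basic information inequalities as in Cover and Thomas (2006).

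\subsection{Ambiguity Sets}

Let $\mF\subset\R^\mS$ be a compact, convex and symmetric set of test functions. For a vector $z$ whose entries sum to zero, put
\[
\|z\|:=\max_{g\in\mF}\ip zg .
\]
Every norm on such vectors has this form. We also allow seminorms. Two quantities describe the geometry:
\[
d:=\max_{s,s'}\|e_s-e_{s'}\|,\qquad
\rho_t:=\max_{p\in\mP_0}\E_p\|\hat p_t-p\| ,
\]
where $\E_p$ refers to i.i.d.\ draws from $p$. We assume $d>0$. We also assume that
\[
|\ip z{f(x,\cdot)}|\le G\|z\|\quad\text{for all $x\in\mX$ and all $z$ with zero sum.}
\]
For a norm, this always holds with some $G$.

A radius $\epsilon$ has \emph{coverage $1-\delta$ at time $t$} if $\Prob_p(\|\hat p_t-p\|\le\epsilon)\ge1-\delta$ for all $p\in\mP_0$. Aigner et al.\ (2023) use the levels $\delta_t=6\delta/(\pi^2t^2)$, which satisfy $\delta_t\le1/(6t^2)$ for $\delta\le1/4$. The next lemma contains all that we use about coverage.

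\begin{lemma}\label{lem:cal}
If $\epsilon$ has coverage $5/6$ at time $t$, then $d/\sqrt t\le4\epsilon$ and $\rho_t\le5\epsilon$. If it has coverage $1-1/(6t^2)$, then also $d\sqrt{\log(t+1)/t}\le10\epsilon$.
\end{lemma}

\subsection{Choice of Ambiguity Sets}

The model includes the three families of Aigner et al.\ (2023): confidence intervals of a common width, $\ell_2$-balls and kernel balls. It also includes balls in the total variation, Kolmogorov--Smirnov and $1$-Wasserstein distances, and in every other integral probability metric on $\mS$. It does not include general $\phi$-divergence balls or Wasserstein balls of higher order.

\subsection{DRO over Time}

We first show that a guarantee on all sequences forces coverage.

\begin{theorem}[Performance implies confidence]\label{thm:converse}
Fix $T$ and $\epsilon_T>0$. Suppose that every decision problem with $G=1$ has a policy with $\Exc_T\le B$ on all sequences. Then
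\[
\E_p\big(\|\hat p_T-p\|-\epsilon_T\big)_+\le B/T\quad\text{for all }p\in\mP_0 .
\]
In particular, $2\epsilon_T$ has coverage $1-B/(T\epsilon_T)$ at time $T$.
\end{theorem}

\begin{proof}
Fix $p$, and take $\mX=\mF$ and $f(g,s)=g(s)-\ip pg$. Under i.i.d.\ draws from $p$, every policy has expected cost zero. The worst-case cost of $g$ over $\mP_T$ is at most $\ip{\hat p_T-p}g+\epsilon_T$, and that of $g=0$ is zero. Hence $\widehat J_T\le-(\|\hat p_T-p\|-\epsilon_T)_+$. Taking expectations in $\Exc_T\le B$ proves the first claim. Markov's inequality gives the second.
\end{proof}

\section{Online Robust Optimization on Arbitrary Streams}\label{sec:online}

This section proves the reverse implication. By a \emph{stream} we mean any random sequence of scenarios. For a stream, let $p_t$ be the conditional law of $s_t$ given $s_1,\dots,s_{t-1}$, and put
\[
\bar p_T:=\frac1T\sum_{t=1}^Tp_t,\qquad Z_T:=\sum_{t=1}^T(e_{s_t}-p_t)=T(\hat p_T-\bar p_T).
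\]
Note that $\|Z_T\|\le Td$. The enlargement factor is
\[
\Lambda_T:=\sqrt{\log(2n)\,\log(2\min\{n,T\})}\ \le\ \log(2n).
\]

\subsection{Policy}

The DRO value depends on the data only through the vector $c$ of scenario counts. For a horizon $N$, set $V_N(c)=-N\widehat J_N(c)$ and, for $t<N$,
\[
V_t(c)=\max\Big\{-t\widehat J_t(c),\ \min_{v\in\mV}\max_{s\in\mS}\big[v(s)+V_{t+1}(c+e_s)\big]\Big\},
\]
where the first entry is omitted for $t=0$. By backward induction, playing the minimizers $v$ minimizes the largest value of $\max_{T\le N}\Exc_T$ over all sequences. This recursion has up to $(N+1)^n$ states, so it is not an efficient algorithm. Our concern is the guarantee that it achieves.

\begin{theorem}[Cost bound on every sequence]\label{thm:main}
There is an absolute constant $C$ with the following property. If
\begin{equation}\label{eq:radius}
\epsilon_t\ge C\Big(\Lambda_t\rho_t+d\sqrt{\log(t+1)/t}\Big)\quad\text{for all }t,
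\end{equation}
then every decision problem has a policy such that, for all sequences of scenarios and all $T\ge1$,
\[
\frac1T\sum_{t=1}^Tv_t(s_t)\le\widehat J_T+\frac{Gd}{T}.
\]
\end{theorem}

The proof has two ingredients. The first is the following reduction to streams. The second is a bound on $\|Z_T\|$, which we prove in the next subsection.

\begin{lemma}\label{lem:game}
Let $\mT$ be a set of horizons. Suppose that $\sum_{T\in\mT}\E(\|Z_T\|-T\epsilon_T)_+\le B$ for every stream. Then some policy has $\Exc_T\le GB$ for all $T\in\mT$ and all sequences.
\end{lemma}

\begin{proof}
First let $\mT$ be finite. The policies form a compact convex set, and the excess is affine in the policy. By the minimax theorem, it suffices to find, for each distribution of a horizon $\tau\in\mT$ and a sequence $(s_1,\dots,s_\tau)$, a policy with $\E\,\Exc_\tau\le GB$.

Let $p_t$ be the law of $s_t$ given $s_1,\dots,s_{t-1}$ and $\tau\ge t$, chosen arbitrarily on null events. Continue the sequence after time $\tau$ by drawing $s_t$ from $p_t$. This yields a stream with conditional laws $p_t$.

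The function $\varphi(p):=\min_{v\in\mV}\ip pv$ is concave and $G$-Lipschitz. The policy that minimizes $\ip{p_t}v$ in round $t$ therefore satisfies
\[
\E\sum_{t\le\tau}v_t(s_t)=\E\sum_{t\le\tau}\varphi(p_t)\le\E\,\tau\varphi(\bar p_\tau).
\]
The segment from $\hat p_\tau$ to $\bar p_\tau$ contains a point $q\in\mP_\tau$ with $\|\bar p_\tau-q\|=(\|\hat p_\tau-\bar p_\tau\|-\epsilon_\tau)_+$. Since $\varphi(q)\le\widehat J_\tau$, we get
\[
\E\,\Exc_\tau\le G\,\E(\|Z_\tau\|-\tau\epsilon_\tau)_+\le GB .
\]

For infinite $\mT$, the policies that meet the bound at a given horizon form a closed subset of a compact product space. These subsets have the finite intersection property, so they have a common element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:transfer} below with $u=3\log(T+1)$. Under \eqref{eq:radius}, every stream satisfies
\begin{equation}\label{eq:tail}
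\Prob(\|Z_T\|>T\epsilon_T)\le(T+1)^{-3}.
\end{equation}
Hence $\sum_{T\ge1}\E(\|Z_T\|-T\epsilon_T)_+\le d\sum_{T\ge1}T(T+1)^{-3}\le d$, and Lemma~\ref{lem:game} applies.
\end{proof}

\begin{corollary}[Confidence implies performance]\label{cor:main}
There is an absolute constant $C$ such that the following holds for every decision problem.
\begin{enumerate}
\item[(a)] If each $\epsilon_t$ has coverage $1-1/(6t^2)$ at time $t$, then for the radii $C\log(2n)\,\epsilon_t$ some policy has $\Exc_T\le Gd$ for all $T$ and all sequences.
\item[(b)] If $\epsilon$ has coverage $5/6$ at a fixed time $T$ and $\kappa\ge C\log(2n)$, then for the radius $\kappa\epsilon$ some policy has $\Exc_T\le GT\epsilon\,e^{-\kappa^2/C}$ on all sequences.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:cal} and Theorem~\ref{thm:main}. For (b), Lemma~\ref{lem:cal} and Theorem~\ref{thm:transfer} give an absolute constant $C'$ with $\Prob(\|Z_T\|>T\epsilon y)\le e^{-y^2/C'}$ for all $y\ge C'\log(2n)$. Integrating over $y\ge\kappa$ shows that
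\[
\E(\|Z_T\|-T\kappa\epsilon)_+\le T\epsilon\,\frac{C'}{2\kappa}\,e^{-\kappa^2/C'} .
\]
Now use Lemma~\ref{lem:game} with $\mT=\{T\}$.
\end{proof}

Euclidean norms need no factor $\log n$. For a martingale in a Hilbert space with increments of norm at most $d$, Pinelis (1994) proved $\Prob(\|Z_T\|\ge y)\le2\exp(-y^2/(2Td^2))$. So \eqref{eq:tail} holds for $\ell_2$-balls and kernel balls with $\epsilon_t=d\sqrt{2\log(2(t+1)^3)/t}$. The $\ell_2$-radii also serve for confidence intervals, since $\|z\|_\infty\le\|z\|_2$. For $n\ge3$ and $\delta\le1/4$, the $\ell_2$-radii $\sqrt{2n\log(2/\delta_t)/t}$ of Aigner et al.\ (2023) are already large enough.

\subsection{Bounded Deviations}

\begin{theorem}[Transfer from i.i.d.\ data to streams]\label{thm:transfer}
There is an absolute constant $C$ such that every stream satisfies, for all $T\ge1$ and $u\ge1$,
\[
\Prob\Big(\|\hat p_T-\bar p_T\|>C\big(\Lambda_T\rho_T+d\sqrt{u/T}\big)\Big)\le e^{-u}.
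\]
Moreover, $\E\|\hat p_T-\bar p_T\|\le C\Lambda_T\rho_T$.
\end{theorem}

Fix $T$ and a scenario $s^\circ$. Adding constants to the test functions does not change the norm. We may thus assume that $g(s^\circ)=0$, and hence $|g|\le d$, for all $g\in\mF$. Let $w$ be the smallest number $w\ge d$ such that
\begin{equation}\label{eq:type}
\E\max_{g\in\mF}\sum_{l=1}^b\xi_la_lg(k_l)\le w\|a\|_2
\end{equation}
for all $b\le T$, all $a\in\R^b$ and all $k_1,\dots,k_b\in\mS$.

\begin{lemma}\label{lem:type}
We have $w\le14\sqrt T\rho_T$ and $w\le d\sqrt{\min\{n,T\}}$.
\end{lemma}

The next lemma says that a test function can be recovered from a few rounded values. It is essential that the rule does not know the sampling distribution, and that its output is again a test function.

\begin{lemma}\label{lem:learn}
Let $j\ge0$ be an integer with $4^j\le T$, and let $\sigma_j:=w2^{-j}$. There is a deterministic rule that maps $10\cdot4^j$ pairs $(k_i,y_i)$ to a function $\hat g\in\mF$ and has the following property. For every $q\in\mP_0$ and $g\in\mF$, if the $k_i$ are i.i.d.\ from $q$ and $y_i=\lfloor g(k_i)/\sigma_j\rfloor$, then
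\[
\E\ip q{(\hat g-g)^2}\le(12\sigma_j)^2 .
\]
\end{lemma}

We use this rule to describe the maximizing test function at every scale $\sigma_j$. If the $k_i$ were taken from the stream, each could reveal $\log n$ nats about it, on every scale. Instead, we draw them from a law that depends only on the next finer description. The information per sample then sums to $O(\log n)$ over all scales together.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $Z=Z_T$, and let $P$ be the law of $\omega=(s_1,\dots,s_T)$. We show that every event $A$ with $P(A)\ge e^{-u}$ satisfies
\begin{equation}\label{eq:goal}
\E\big[\|Z\|\,\big|\,A\big]\le C\sqrt T\big(\Lambda_Tw+d\sqrt u\big).
\end{equation}
The event that $\|Z\|$ exceeds the right-hand side then has probability less than $e^{-u}$. With Lemma~\ref{lem:type}, this gives the tail bound. Taking the sure event and $u=1$ gives the bound on the mean, since $d\le w$.

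From now on, $\omega$ has law $P(\cdot\mid A)$, while the $p_t$ remain the functions of the past defined by $P$. Given $\omega$, draw a scenario $Y$ from $q_\omega:=(\hat p_T+\bar p_T)/2$. All variables constructed below take finitely many values and are conditionally independent of $Y$ given $\omega$.

\smallskip\noindent\textbf{Step 1: Selection bias.}
Every such random function $h$ on $\mS$ satisfies
\begin{equation}\label{eq:bias}
\E\ip Zh\le2\sqrt{\E h(Y)^2}\;\min\Big\{T,\ \sqrt{T\,(I(\omega;h)+u)}\Big\}.
\end{equation}
The first bound follows from $\ip Zh\le2T\ip{q_\omega}{|h|}$.

For the second, we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, as in Bercu and Touati (2008). It holds because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. For a fixed function $h$ and $\lambda>0$, it gives
\[
\ip{p_t}{e^{\lambda h-\lambda^2h^2/2}}\le\exp\big(\lambda\ip{p_t}h+\lambda^2\ip{p_t}{h^2}/2\big).
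\]
Iterating over $t$ yields $\E_P\exp\big(\lambda\ip Zh-\lambda^2T\ip{q_\omega}{h^2}\big)\le1$.

Now let $h$ be random. The relative entropy of the law of $(\omega,h)$ with respect to the product of $P$ and the law of $h$ equals $I(\omega;h)+\log(1/P(A))$. The variational formula for relative entropy thus gives
\[
\lambda\,\E\ip Zh-\lambda^2T\,\E h(Y)^2\le I(\omega;h)+u .
\]
Optimizing over $\lambda$ proves \eqref{eq:bias}.

\smallskip\noindent\textbf{Step 2: Rounding.}
Divide $[-d,d]^\mS$ into at most $(2n+1)^n$ cubes of side $d/n$. Fix one element of $\mF$ in each cube that meets $\mF$. Let $g_*$ be the representative of a cube that contains a maximizer of $\ip Zg$. Then
\[
H(g_*)\le2n^2,\qquad\|Z\|\le\ip Z{g_*}+\frac dn\|Z\|_1 .
\]
Applying \eqref{eq:bias} to a sign vector $h\in\{-1,1\}^\mS$ of $Z$ gives $\E\|Z\|_1\le2\sqrt{T(n+u)}$. So the last term contributes at most $Cd\sqrt{Tu}$, and it remains to bound $\E\ip Z{g_*}$.

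\smallskip\noindent\textbf{Step 3: The resampling chain.}
Let $j_0$ and $j_1$ be the largest integers with
\[
4^{j_0}\le w^2/d^2,\qquad4^{j_1}\le\min\{T,n^2\}.
\]
By Lemma~\ref{lem:type}, $0\le j_0\le j_1$. Also $d\le\sigma_{j_0}<2d$.

We construct descriptions $U_j$, and functions $g_j\in\mF$ determined by them, from fine to coarse. Start with $U_{j_1+1}=g_{j_1+1}=g_*$. For $j=j_1,\dots,j_0$:
\begin{enumerate}
\item Draw $10\cdot4^j$ scenarios $k_i$ independently from the conditional law of $Y$ given $U_{j+1}$.
\item Let $U_j$ be the list of the pairs $(k_i,y_i)$, where $y_i=\lfloor g_{j+1}(k_i)/\sigma_j\rfloor$.
\item Let $g_j$ be the output of the rule of Lemma~\ref{lem:learn} on $U_j$.
\end{enumerate}
Finally, let $U_{j_0-1}$ be constant, $g_{j_0-1}=0$ and $\sigma_{j_0-1}=2\sigma_{j_0}$. Then
\[
Y,\ \omega,\ U_{j_1+1},\ U_{j_1},\ \dots,\ U_{j_0-1}
\]
is a Markov chain. In particular, given $U_{j+1}$, the scenario $Y$ is independent of $U_j$ and has the law from which the $k_i$ were drawn. So the increments $h_j:=g_{j+1}-g_j$ satisfy
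\begin{equation}\label{eq:inc}
\E h_j(Y)^2\le(12\sigma_j)^2,\qquad j_0-1\le j\le j_1 .
\end{equation}
For $j\ge j_0$ this is Lemma~\ref{lem:learn}, and for $j=j_0-1$ it follows from $|g_{j_0}|\le d$.

\smallskip\noindent\textbf{Step 4: Information in the descriptions.}
Put
\[
I_j:=I(U_{j+1};U_j),\qquad D_j:=I(Y;U_{j+1})-I(Y;U_{j-1}).
\]
Then $I_{j_0-1}=0$. The $D_j$ are nonnegative by data processing, and their sum telescopes:
\begin{equation}\label{eq:tele}
\sum_{j=j_0}^{j_1}D_j\le2H(Y)\le2\log n .
\end{equation}
We claim that
\begin{equation}\label{eq:rec}
I_j\le I_{j-1}+10\cdot4^j(D_j+27),\qquad j_0\le j\le j_1 .
\end{equation}

Given $U_{j+1}$, draw $W$ from the conditional law of $U_{j-1}$, independently of $U_j$. The pairs in $U_j$ are i.i.d.\ given $(U_{j+1},W)$. Hence
\begin{align*}
I_j&\le I(U_{j+1};W)+I(U_{j+1};U_j\mid W)\\
&\le I(U_{j+1};W)+10\cdot4^j\big(I(U_{j+1};k_1\mid W)+H(y_1\mid k_1,W)\big).
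\end{align*}
The triple $(k_1,U_{j+1},W)$ has the same law as $(Y,U_{j+1},U_{j-1})$. By the Markov property,
\[
I(U_{j+1};W)\le I_{j-1},\qquad I(U_{j+1};k_1\mid W)=I(Y;U_{j+1}\mid U_{j-1})=D_j .
\]
For the same reason, $H(y_1\mid k_1,W)$ is at most the entropy of the integer
\[
N:=\lfloor g_{j+1}(Y)/\sigma_j\rfloor-\lfloor g_{j-1}(Y)/\sigma_j\rfloor .
\]
By \eqref{eq:inc}, $\E|N|\le1+12+24=37$. Comparing the law of $N$ with the distribution $2^{-|m|}/3$ on the integers gives $H(N)\le\log3+37\log2\le27$. This proves \eqref{eq:rec}.

\smallskip\noindent\textbf{Step 5: Summation.}
We have $g_*=\sum_{j=j_0-1}^{j_1}h_j$. Each $h_j$ is a function of $(U_{j+1},U_j)$, so $I(\omega;h_j)\le I(\omega;U_{j+1})$.

Consider $j=j_1$. If $T\le n^2$, then $\sigma_{j_1}\le2w/\sqrt T$, and we use the first bound in \eqref{eq:bias}. Otherwise $\sigma_{j_1}\le2w/n$, and we use the second bound with $I(\omega;h_{j_1})\le2n^2$. In both cases,
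\[
\E\ip Z{h_{j_1}}\le C\sqrt T\,(w+d\sqrt u).
\]

For $j<j_1$, data processing gives $I(\omega;h_j)\le I_{j+1}$. By \eqref{eq:bias} and \eqref{eq:inc},
\[
\sum_{j=j_0-1}^{j_1-1}\E\ip Z{h_j}\le24\sqrt T\sum_{j=j_0-1}^{j_1-1}\sigma_j\big(\sqrt{I_{j+1}}+\sqrt u\big).
\]
The scales sum to at most $8d$. By \eqref{eq:rec}, $\sqrt{I_{j+1}}\le C\sum_{m=j_0}^{j+1}2^m\sqrt{1+D_m}$. Let $L:=j_1-j_0+1$, so that $L\le\log_2(2\min\{n,T\})$. Exchanging the sums, and then using Cauchy--Schwarz and \eqref{eq:tele}, we obtain
\[
\sum_{j=j_0-1}^{j_1-1}\sigma_j\sqrt{I_{j+1}}\le Cw\sum_{m=j_0}^{j_1}\sqrt{1+D_m}\le Cw\sqrt{L(L+2\log n)}\le Cw\Lambda_T .
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{A Hard Instance}\label{sec:hard}

The proof above pays at least a constant on each of about $\log n$ scales. We now give an example in which a dependent stream gains on all scales at once, while i.i.d.\ data cannot.

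\begin{theorem}[Lower bound]\label{thm:lower}
For every $M\ge2$, there are a class $\mF$ on $n=2\cdot3^M$ scenarios with $d\le7$ and a finite decision problem with $G=1$ such that the following holds for all multiples $T$ of $2^M$.
\begin{enumerate}
\item[(a)] $\rho_T\le C\sqrt{(\log M)/T}$.
\item[(b)] Some stream has $\E\|\hat p_T-\bar p_T\|\ge M/\sqrt{6T}$.
\item[(c)] For every radius $\epsilon_T$ and every policy, some sequence has $\Exc_T\ge M\sqrt{T/6}-T\epsilon_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Construction.}
We define classes $\mG_j$ of functions on the words of length $j$ over $\{0,+,-\}$. Let $\mG_0=\{0\}$. The class $\mG_j$ has one function $g$ for each sign $b$ and each pair $g',g''\in\mG_{j-1}$. For a word $k$ of length $j-1$, its values are
\[
g(0,k)=b+\frac{g'(k)}{\sqrt2},\qquad g(b,k)=\frac{g''(k)}{\sqrt2},\qquad g(-b,k)=0 .
\]
By induction, $|g|\le2+\sqrt2$ and $0\in\operatorname{conv}\mG_j$.

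A scenario is a pair $(k,\xi)$ of a word of length $M$ and a sign. We extend each function by $g(k,\xi)=\xi g(k)$. Let $\mX=\mG_M\cup-\mG_M$, $f(g,s)=g(s)$ and $\mF=\operatorname{conv}\mX$. Then $d\le7$, and we may take $G=1$.

\smallskip\noindent\textbf{Independent data.}
For weights $a_k\ge0$ and independent standard Gaussians $\gamma_k$, put
\[
X_j(a):=\max_{g\in\mG_j}\sum_ka_k\gamma_kg(k)\ \ge\ 0 .
\]
We show by induction on $j\le M$ that
\begin{equation}\label{eq:width}
\E X_j(a)\le\big(275+64\sqrt{\log M}+11j/M\big)\|a\|_2 .
\end{equation}
The case $j=0$ is trivial. Let $\beta$ be the constant for $j-1$, and let $\|a\|_2=1$. Split $a$ by the first letter into blocks with norms $\alpha_0,\alpha_+,\alpha_-$. Let $X^0,X^+,X^-$ be the maxima over $\mG_{j-1}$ on these blocks. We treat the case $\alpha_+\ge\alpha_-$; the other case is identical with the signs exchanged. By construction,
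\[
X_j(a)=\frac{X^0}{\sqrt2}+\max\{Q_+,Q_-\},\qquad Q_\pm:=\pm\sum_ka_{(0,k)}\gamma_{(0,k)}+\frac{X^\pm}{\sqrt2}.
\]
The induction hypothesis gives $\E Q_\pm\le\beta\alpha_\pm/\sqrt2$. With $\zeta_\pm:=Q_\pm-\E Q_\pm$, it follows that
\[
\max\{Q_+,Q_-\}\le\frac{\beta\alpha_+}{\sqrt2}+\zeta_++\Big(\zeta_--\zeta_+-\frac{\beta(\alpha_+-\alpha_-)}{\sqrt2}\Big)_+ .
\]
The variable $\zeta_--\zeta_+$ is a centered $8$-Lipschitz function of the Gaussians. By Gaussian concentration, it exceeds $y\ge0$ with probability at most $e^{-y^2/128}$. Integration gives $\E(\zeta_--\zeta_+-y)_+\le11e^{-y^2/128}$, and so
\[
\E X_j(a)\le\beta\,\frac{\alpha_0+\alpha_+}{\sqrt2}+11\exp\Big(-\frac{\beta^2(\alpha_+-\alpha_-)^2}{256}\Big).
\]
If $\alpha_+-\alpha_-\ge1/4$, this is at most $\beta+11e^{-\beta^2/4096}\le\beta+11/M$. Otherwise,
\[
\alpha_0+\alpha_+\le\alpha_0+\frac{\alpha_++\alpha_-}2+\frac18\le\sqrt{\frac32}+\frac18\le0.96\sqrt2 ,
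\]
so $\E X_j(a)\le0.96\beta+11\le\beta$. This proves \eqref{eq:width}.

Now fix $T$ scenarios, and let $a_k^2$ be the number of those whose word is $k$. Replacing signs by Gaussians costs at most a factor $\sqrt{\pi/2}$, and adding $-\mG_M$ costs at most a factor $2$. Hence
\begin{equation}\label{eq:radlow}
\E\max_{g\in\mF}\sum_{t=1}^T\xi_tg(s_t)\le\sqrt{2\pi}\;\E X_M(a)\le C\sqrt{T\log M}.
\end{equation}
Symmetrization gives (a).

\smallskip\noindent\textbf{A dependent stream.}
Let $s_t=(k_t,\xi_t)$, where the word $k_t$ is determined by the earlier signs. We define a rule for choosing words of length $j$ during $m$ rounds, where $2^j$ divides $m$. For $j=0$, the word is empty. For $j\ge1$, the first $m/2$ words start with $0$. The last $m/2$ words start with the sign $b$ of $\xi_1+\dots+\xi_{m/2}$, with ties broken arbitrarily. In each half, the remaining letters follow the rule for $j-1$.

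Let $A_j(m):=\E\max_{g\in\mG_j}\sum_{t\le m}\xi_tg(k_t)$. Choose the function $g$ given by this sign $b$ and by maximizers $g',g''$ for the two halves. A sum of $r$ fair signs has mean absolute value at least $\sqrt{r/3}$, so
\[
A_j(m)\ge\sqrt{m/6}+\sqrt2\,A_{j-1}(m/2).
\]
Therefore $A_M(T)\ge M\sqrt{T/6}$. Since $\ip{p_t}g=0$ for all $g\in\mF$, this proves (b).

For the same reason, every policy has expected cost zero on this stream. On the other hand,
\[
T\widehat J_T\le\min_{g\in\mX}\sum_{t=1}^Tg(s_t)+T\epsilon_T=-\|Z_T\|+T\epsilon_T .
\]
Taking expectations proves (c).
\end{proof}

By Markov's inequality, the radius $6\rho_T$ has coverage $5/6$. The factor $\log(2n)$ in Corollary~\ref{cor:main}(b) therefore cannot be replaced by $o(\log n/\sqrt{\log\log n})$. The same holds for the coefficient of $\rho_t$ in \eqref{eq:radius}, because at $T=2^M$ the second term there is only $O(\sqrt{M/T})$.

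We close with the consequence for learning theory. For a bounded class $\mathcal H$ of real functions, let
\[
R_T(\mathcal H):=\sup_{k_1,\dots,k_T}\E\sup_{h\in\mathcal H}\Big|\sum_{t=1}^T\xi_th(k_t)\Big| .
\]
The sequential complexity $R_T^{\rm seq}(\mathcal H)$ is defined in the same way, except that $k_t$ may depend on $\xi_1,\dots,\xi_{t-1}$.

\begin{corollary}\label{cor:rad}
Every bounded class on $n\ge2$ points satisfies $R^{\rm seq}_T\le C\Lambda_TR_T\le C\log(2n)\,R_T$ for all $T$. For $n=3^M$ with $M\ge2$, some class satisfies
\[
R_T^{\rm seq}\ge\frac{\log n}{C\sqrt{\log\log n}}\;R_T>0
\]
for all multiples $T$ of $2^M$.
\end{corollary}

\begin{proof}
Take the $2n$ scenarios $(k,\xi)$, and let $\mF$ be the closed symmetric convex hull of the functions $\xi h(k)$. Symmetrization gives $T\rho_T\le2R_T$. For the stream $s_t=(k_t,\xi_t)$, we have $\|Z_T\|=\sup_h|\sum_t\xi_th(k_t)|$. So Theorem~\ref{thm:transfer} gives the upper bound. The lower bound holds for $\mG_M$, by \eqref{eq:radlow} and the bound on $A_M(T)$.
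\end{proof}

\section{Conclusion}

For norm balls on finitely many scenarios, a DRO value that is statistically valid for i.i.d.\ data can be met online on every sequence, once the radius is enlarged by $O(\log n)$. Conversely, such a guarantee for all decision problems implies statistical validity at twice the radius. The i.i.d.\ model is thus needed only to calibrate the set.

Three questions remain open. Our upper and lower bounds differ by a factor $\sqrt{\log\log n}$. We give no efficient policy for general norms. Finally, the transfer theorem does not cover ambiguity sets whose shape depends on their center, such as general divergence balls.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Abernethy, J., Agarwal, A., Bartlett, P.\,L., and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. \emph{COLT}.

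Aigner, K.-M., B\"armann, A., Braun, K., Liers, F., Pokutta, S., Schneider, O., Sharma, K., and Tschuppik, S. (2023). Data-driven distributionally robust optimization over time. arXiv:2304.05377.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 44.

Asadi, A.\,R., Abbe, E., and Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}.

Ben-David, S., P\'al, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{COLT}.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18.

Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. \emph{COLT}.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

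Chen, G., Fattahi, S., and Shafiee, S. (2026). Wasserstein distributionally robust online learning. arXiv:2602.20403.

Cover, T.\,M. (1965). Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}.

Cover, T.\,M. and Thomas, J.\,A. (2006). \emph{Elements of Information Theory}. Wiley, 2nd edition.

Foster, D.\,J., Rakhlin, A., and Sridharan, K. (2015). Adaptive online learning. \emph{NeurIPS}.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17.

Keehan, D.\,S.\,T., Anderson, E.\,J., and Wiesemann, W. (2025). Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566.

Li, J., Liu, Y., and Zhang, Y. (2025). Adaptivity gaps for stochastic probing with subadditive functions. \emph{FOCS}.

McMahan, H.\,B. and Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. \emph{COLT}.

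Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161.

Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Annals of Mathematics}, 164.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

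Van Parys, B.\,P.\,G., Mohajerin Esfahani, P., and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. \emph{Management Science}, 67.

Wang, I. and Stellato, B. (2025). Fast online distributionally robust optimization via data compression. arXiv:2504.08097.
\par\endgroup

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cal}}

Let $p$ be uniform on two scenarios at distance $d$. Then $\|\hat p_t-p\|=d|R|/(2t)$, where $R$ is a sum of $t$ fair signs. Since $\E R^4\le3t^2$, the Paley--Zygmund inequality gives $\Prob(|R|\ge\sqrt t/2)\ge3/16>1/6$. Hence $\epsilon\ge d/(4\sqrt t)$.

For arbitrary $p$, changing one observation changes $\|\hat p_t-p\|$ by at most $d/t$. Its variance is therefore at most $d^2/(4t)$. As it is at most $\epsilon$ with probability at least $5/6$, its mean is at most $\epsilon+d/\sqrt t\le5\epsilon$.

For the last claim, put $y=\sqrt{t\log(t+1)}\le t$. We show that $\epsilon\ge d(y-2)/(2t)$, which is trivial for $y\le2$. Otherwise, let $m$ be the largest possible value of $R$ with $m\le y$, so that $m\ge y-2\ge0$. The relative entropy of a coin with bias $(1+m/t)/2$ from a fair coin is at most $(m/t)^2$. The lower bound on the probability of a type class then gives
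\[
\Prob(R=m)\ge\frac{e^{-m^2/t}}{t+1}\ge\frac1{(t+1)^2}>\frac1{6t^2}.
\]
Thus $\epsilon\ge dm/(2t)\ge d(y-2)/(2t)$. It follows that $dy/t\le2\epsilon+2d/t\le10\epsilon$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:type}}

Let $\|a\|_2=1$ and $z_l:=e_{k_l}-e_{s^\circ}$. The left-hand side of \eqref{eq:type} equals $\E\|\sum_l\xi_la_lz_l\|$.

Draw $T$ independent indices $l_t$ with probabilities $\pi_l=(a_l^2+1/b)/2$, and independent fair signs $\eta_t$. Put $(s_t,s_t')=(k_{l_t},s^\circ)$ if $\eta_t=1$, and $(s_t,s'_t)=(s^\circ,k_{l_t})$ otherwise. Each of the two sequences is i.i.d., with the same law. With $R_l:=\sum_{t:\,l_t=l}\eta_t$, the triangle inequality gives
\[
\E\Big\|\sum_lR_lz_l\Big\|=\E\Big\|\sum_t(e_{s_t}-e_{s_t'})\Big\|\le2T\rho_T .
\]
We have $\E R_l^2=T\pi_l\ge1/2$ and $\E R_l^4\le T\pi_l+3(T\pi_l)^2\le5(T\pi_l)^2$. By H\"older's inequality,
\[
\E|R_l|\ge\frac{(\E R_l^2)^{3/2}}{(\E R_l^4)^{1/2}}\ge\sqrt{T\pi_l/5}\ge|a_l|\sqrt{T/10}.
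\]
The vector $(R_l)$ has the same law as $(\xi_l|R_l|)$. Jensen's inequality and the contraction principle therefore yield
\[
\sqrt{T/10}\;\E\Big\|\sum_l\xi_la_lz_l\Big\|\le2T\rho_T .
\]
So \eqref{eq:type} holds with the constant $7\sqrt T\rho_T$. The case $b=1$ and the triangle inequality give $d\le14\sqrt T\rho_T$. This proves the first bound.

Since $|g|\le d$, the left-hand side of \eqref{eq:type} is at most $d\sum_{s}(\sum_{l:\,k_l=s}a_l^2)^{1/2}$. At most $\min\{n,T\}$ of these terms are nonzero, so Cauchy--Schwarz gives the second bound. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:learn}}

Write $\|h\|_q^2=\ip q{h^2}$. Call a function $g'$ \emph{consistent} with a batch of pairs if $\lfloor g'(k)/\sigma_j\rfloor=y$ for every pair $(k,y)$ in the batch. This is a convex condition. It holds for $g$, and it implies $|g'-g|\le\sigma_j$ on the batch.

For $i=0,\dots,j$ and convex sets $\mathcal K\subset\mF$, we define a rule $\mathcal A_i(\mathcal K)$. The rule $\mathcal A_0(\mathcal K)$ uses no pairs and returns a fixed element of $\mathcal K$. For $i\ge1$, the rule uses the pairs of $\mathcal A_{i-1}$ and seven new batches $B_1,\dots,B_7$ of $4^i$ pairs each. Let $\mathcal K_l$ be the set of elements of $\mathcal K$ that are consistent with $B_1,\dots,B_{l-1}$, and put
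\[
\mathcal A_i(\mathcal K):=\frac18\sum_{l=1}^8\mathcal A_{i-1}(\mathcal K_l).
\]
All eight calls use the same pairs. So $\mathcal A_j$ needs $7(4+\dots+4^j)\le10\cdot4^j$ pairs. If $g\in\mathcal K$, all sets that occur contain $g$, and $\mathcal A_i(\mathcal K)\in\mathcal K$.

We show by induction that, for every fixed convex $\mathcal K\subset\mF$ containing $g$,
\[
\E\|\mathcal A_i(\mathcal K)-g\|_q^2\le(12\sigma_i)^2 .
\]
For $i=0$, the error is at most $(2d)^2\le(2w)^2$. For $i\ge1$, let $h_l:=\mathcal A_{i-1}(\mathcal K_l)-g$. The set $\mathcal K_l$ is independent of the pairs used by $\mathcal A_{i-1}$, so $\E\|h_l\|_q^2\le(24\sigma_i)^2$.

Let $l<m$, and let $\hat q$ be the empirical distribution of the scenarios in $B_l$. We have $|h_m|\le\sigma_j\le\sigma_i$ on $B_l$. Therefore
\[
\ip q{h_lh_m}\le\sigma_i\ip{\hat q}{|h_l|}+\max_{g'\in\mF}\ip{q-\hat q}{h_lg'}-\ip{q-\hat q}{h_lg}.
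\]
The function $h_l$ is independent of $B_l$, and we condition on it. The first term has mean at most $\sigma_i\|h_l\|_q$, and the last has mean zero. For the middle term, use symmetrization and then \eqref{eq:type}, with the $4^i\le T$ values of $h_l$ on $B_l$ as weights. Its mean is at most
\[
2\cdot4^{-i}\,w\sqrt{4^i}\,\|h_l\|_q=2\sigma_i\|h_l\|_q .
\]
Hence $\E\ip q{h_lh_m}\le3\sigma_i\cdot24\sigma_i=72\sigma_i^2$. Expanding the square gives
\[
\E\Big\|\frac18\sum_{l=1}^8h_l\Big\|_q^2\le\frac{(24\sigma_i)^2}8+72\sigma_i^2=(12\sigma_i)^2 .
\]
The rule $\hat g=\mathcal A_j(\mF)$ has the required property. \hfill$\square$

\end{document}
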